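# The cost of consistency in linear estimation of an analytic regression function by delta sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function on $[0,1]$ is observed at equidistant points. The errors are i.i.d., and either centred with finite variance ($\alpha=2$) or symmetric with tails asymptotic to a multiple of $t^{-\alpha}$, $1<\alpha<2$. We ask whether a linear estimator can be consistent for all continuous functions and also asymptotically minimax, among linear estimators, for functions analytic and bounded in a Bernstein ellipse. At an interior point this is possible if and only if $\alpha<2$, and at an endpoint if and only if $\alpha<3/2$. In the remaining cases we find how fast the least relative excess risk decreases as the permitted Lebesgue constant grows. All upper bounds are attained by delta sequences.

*Key words and phrases:* Nonparametric regression, delta sequences, linear minimax risk, Lebesgue constant, heavy tails, entire functions of exponential type.

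## 1. Introduction

Consider the fixed design regression model
$$Y_i=g(x_i)+Z_i,\qquad x_i=i/n,\qquad i=1,\dots,n .$$
Isogai (1990) showed that estimators by delta sequences recover every bounded $g$ at each of its continuity points, even when the errors have infinite variance. We study how far this can be improved from consistency to efficiency. Can the delta sequence be chosen so that, for analytic $g$, nothing is lost against the best linear estimator?

Throughout, the errors are i.i.d. and satisfy one of
$$\begin{aligned}&\alpha=2:&&EZ_1=0,\quad 0<EZ_1^2<\infty;\\ &1<\alpha<2:&&Z_1\text{ is symmetric},\quad \lim_{t\to\infty}t^\alpha P(|Z_1|>t)\in(0,\infty).\end{aligned}\tag{1.1}$$
The risk at a fixed $x$ is the root mean square error in the first case and the mean absolute error in the second. It is maximized over functions analytic and bounded by a given constant in an ellipse with foci 0 and 1.

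The Lebesgue constant of a linear estimator is the sum of its absolute weights. It must stay bounded if the estimator is consistent for every continuous $g$. Suppose that it is asymptotically at most $L$. We prove that the least asymptotic relative excess over the linear minimax risk behaves as follows for large $L$.

| | $0<x<1$ | $x=0$ or $1$ |
|---|---|---|
| $1<\alpha<3/2$ | $0$ | $0$ |
| $\alpha=3/2$ | $0$ | $\exp\{-(c_*+o(1))L\}$ |
| $3/2<\alpha<2$ | $0$ | $\asymp L^{-\alpha/(2\alpha-3)}$ |
| $\alpha=2$ | $\asymp\exp(-\pi^2L/4)$ | $\asymp L^{-2}$ |

The constant $c_*>0$ is identified in Theorem 4.1. The lower bounds hold for all linear estimators with nonrandom weights, and the upper bounds are attained within Isogai's class. Thus consistency costs nothing precisely when the errors are sufficiently heavy-tailed. Nonlinear estimators are not considered.

Under finite variance, sinc-type kernels are known to be efficient for analytic functions (Ibragimov and Khas'minskii (1982) for densities, Golubev, Levit and Tsybakov (1996) for Gaussian noise). Integrable flat-top kernels retain the rate of convergence (Devroye (1992), Politis and Romano (1999)). Our upper bound $\exp(-\pi^2L/4)$ is in substance the classical estimate for the norms of de la Vallée Poussin sums (Nikol'skii (1940)). To our knowledge, the lower bounds and the two thresholds are new.

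The proofs use the extremal function for point evaluation in a Paley–Wiener space. Levin and Lubinsky (2015) connected this problem with polynomials, and Brevig, Chirre, Ortega-Cerdà and Seip (2024) studied it in depth. Bondarenko, Ortega-Cerdà and Seip (2026) gave an asymptotic expansion of the zeros, so the order of decay needed at interior points is known. The endpoints lead to a weighted problem, equivalent to the planar case of the radial problem of Dai, Gorbachev and Tikhonov (2021). Gorbachev (2026) obtained asymptotics of its zeros for the $L^1$ norm. We need $L^p$ norms with $p\ge2$, and give one proof covering both the weighted and the unweighted case.

Section 2 defines the estimators and their risk. Section 3 finds the decay of the extremal kernel. The main theorems are in Section 4, and examples are in Section 5.

## 2. Estimators by delta sequences

Let $J=[0,1]$. Following Walter and Blum (1979) and Isogai (1990), a delta sequence consists of bounded measurable functions $\delta_m$ on $J\times J$ such that $\int_J\delta_m(x,y)G(y)dy\to G(x)$ for smooth $G$. This convergence is implied by Isogai's assumption, which we recall.

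CONDITION A. At each $x\in J$, as $m\to\infty$,

(i) $\int_J|\delta_m(x,y)|dy=O(1)$;

(ii) $\int_J\delta_m(x,y)dy\to1$;

(iii) $\int_{|y-x|>\varepsilon}|\delta_m(x,y)|dy\to0$ for every $\varepsilon>0$;

(iv) $\sup_y|\delta_m(x,y)|=O(m)$.

Put $p=\alpha/(\alpha-1)\ge2$ and fix $q\in(0,1/p)$. A *linear estimator* of $g(x)$ is a sequence $\sum_ia_{ni}Y_i$ with nonrandom weights $a_n=(a_{n1},\dots,a_{nn})$. We call it a *delta estimator* if
$$a_{ni}=\int_{(i-1)/n}^{i/n}\delta_{m(n)}(x,y)dy,\qquad m(n)=[n^q],$$
where $\{\delta_m\}$ satisfies Condition A.

Theorem 3.2 of Isogai (1990) gives almost sure convergence of such an estimator at each continuity point of each bounded $g$, provided $EZ_1=0$, $E|Z_1|^r<\infty$ and $q<\min(1-1/r,1/2)$ for some $r>1$. Under (1.1) it applies with $r$ slightly below $\alpha$.

Fix $\rho>1$ and $M>0$. Let $\mathcal G$ consist of the functions that are real on $J$, and analytic and bounded by $M$ in the ellipse
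$$\{\tfrac12+\tfrac14(z+z^{-1}):1\le|z|<\rho\}.$$
We use two theorems of Bernstein (see Timan (1963)).

(B1) Every $g\in\mathcal G$ is within $2M\rho^{-j}/(\rho-1)$ on $J$ of a polynomial of degree at most $j$.

(B2) A polynomial of degree at most $j$ that is bounded by 1 on $J$ is bounded by $\rho^j$ in the ellipse.

Let $\operatorname{err}(W)$ mean $(EW^2)^{1/2}$ if $\alpha=2$ and $E|W|$ if $\alpha<2$. For fixed $x$ define
$$R_n(a)=\sup_{g\in\mathcal G}\operatorname{err}\Big(\sum a_iY_i-g(x)\Big),\qquad R_n^*=\inf_aR_n(a).$$
A linear estimator is *efficient* if $R_n(a_n)/R_n^*\to1$. With
$$B(a)=\sup_{g\in\mathcal G}\Big|\sum a_ig(x_i)-g(x)\Big|,\qquad V(a)=\operatorname{err}\Big(\sum a_iZ_i\Big),$$
we have
$$\max\{B(a),V(a)\}\le R_n(a)\le B(a)+V(a).\tag{2.1}$$
We write $|a|_r$ for the $\ell^r$ norm, and $c,C,C_1,\dots$ for positive constants.

**LEMMA 2.1.** (Size of the noise) *Assume* (1.1).

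(a) *$V(a)\ge c|a|_\alpha$, and $V(a)$ does not increase when some weights are replaced by zero.*

(b) *There is $\sigma>0$, depending only on the error law, such that $V(a_n)=\sigma|a_n|_\alpha+o(r_n)$ whenever $r_n>0$, $|a_n|_\alpha=O(r_n)$ and $|a_n|_\infty=o(r_n)$.*

PROOF. The monotonicity follows from Jensen's inequality. For $\alpha=2$ we have $V(a)=\sigma|a|_2$ with $\sigma^2=EZ_1^2$.

For $\alpha<2$, the characteristic function $\chi$ of $Z_1$ satisfies $1-\chi(t)\sim c_0|t|^\alpha$ as $t\to0$ (Pitman (1968)), and
$$V(a)=\frac2\pi\int_0^\infty\Big\{1-\prod_i\chi(a_it)\Big\}\frac{dt}{t^2}.$$
If $|a|_\alpha=1$, the product is at most $\exp(-c_0t^\alpha/2)$ on a fixed interval $(0,t_0)$. This gives (a).

For (b), pass to a subsequence on which $|a_n|_\alpha/r_n\to v$. The product for $a_n/r_n$ tends to $\exp(-c_0v^\alpha t^\alpha)$, and the expression in braces is at most $\min(2,Ct^\alpha)$. Dominated convergence gives $V(a_n)/r_n\to\sigma v$, where $\sigma=(2/\pi)\int_0^\infty(1-e^{-c_0t^\alpha})t^{-2}dt$. ∎

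## 3. The extremal kernel

Put $d=1$ if $0<x<1$, and $d=2$ if $x\in\{0,1\}$. Let
$$d\mu(t)=|t|^{d-1}dt\ \text{ on }\mathbb R,\qquad \beta=\frac{d+1}p,\qquad \kappa=\beta-1=d-\frac{d+1}\alpha ,$$
and let $\|\cdot\|_r$ be the norm of $L^r(\mu)$. Note that $\kappa\le1/2$, and that $\kappa<0$ exactly when $\alpha<1+1/d$.

"Of type $\tau$" will mean entire, real on $\mathbb R$, and of exponential type at most $\tau$. We use the following standard facts (Boas (1954), Hörmander (1983)).

(F1) If $F\in L^p(dt)$ is of type 1, then $F'\in L^p(dt)$, $F(t)\to0$ as $|t|\to\infty$, and $|F(z)|\le Ce^{|\operatorname{Im}z|}\|F\|_{L^p(dt)}$.

(F2) A real continuous function of polynomial growth on $\mathbb R$ extends to a function of type $\tau$ if and only if its spectrum, the support of its Fourier transform, lies in $[-\tau,\tau]$.

By (F2), such functions of type 1 are reproduced by convolution with a fixed Schwartz function. For them, $|F(t)|\le(1+|t|)^\beta$ therefore implies $|F'(t)|\le C(1+|t|)^\beta$.

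Let $\mathcal E$ be the space of functions of type 1 in $L^p(\mu)$. On this space $\sup|F|\le C\|F\|_p$. For $d=2$ this follows from (F1) and
$$\int|F|^pdt\le2\varepsilon\sup|F|^p+\varepsilon^{-1}\|F\|_p^p$$
with small $\varepsilon$. By Montel's theorem and Fatou's lemma,
$$N=\min\{\|F\|_p^p:F\in\mathcal E,\ F(0)=1\}\tag{3.1}$$
is attained. The minimizer $f$ is unique by strict convexity, and hence even. Set $K=|f|^{p-2}f/N$. Varying $f$ in the direction $F-F(0)f$ gives
$$\int KF\,d\mu=F(0)\qquad(F\in\mathcal E).\tag{3.2}$$
Also $\|K\|_\alpha=N^{-1/p}$.

For $d=1$, (3.2) is Theorem 3.6 of Brevig et al. (2024). The idea of testing it on rational multiples of $f$ comes from that paper and from Hörmander and Bernhardsson (1993).

**LEMMA 3.1.** (An identity at the zeros) *The function $f$ has infinitely many positive zeros, and each such zero $\tau$ satisfies*
$$\int_0^\infty\frac{t^{d+1}|f(t)|^p}{(t-\tau)^2}\Big(\frac{2\tau}{t+\tau}\Big)^2dt=\frac{dN}{p-1}.\tag{3.3}$$

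PROOF. The entire function $h(y)=f(\sqrt y)$ has order at most $1/2$ and is not a polynomial. By Hadamard's theorem it has infinitely many zeros. Let $\nu$ be the probability measure $N^{-1}|h(y)|^py^{d/2-1}dy$ on $(0,\infty)$. Then (3.2) reads
$$\int(G/h)\,d\nu=G(0)\qquad\text{whenever }G(t^2)\in\mathcal E.\tag{3.4}$$
A negative zero $\zeta$ of $h$ would contradict (3.4) with $G=yh/(y-\zeta)$. A nonreal zero would contradict it with $G=yh/\{(y-\zeta)(y-\bar\zeta)\}$. So all zeros of $h$ are positive.

Let $\zeta=\tau^2$. Taking $G=yh/(y-\zeta)$ gives $\int y(y-\zeta)^{-1}d\nu=0$, that is,
$$\int\frac{d\nu}{y-\zeta}=-\frac1\zeta .$$
Next take $G=y\{h/(y-\zeta)\}'$. This is admissible by (F1), since $G(t^2)=O(|f'(t)/t|+|f(t)|)$ at infinity. It gives
$$\int\frac{yh'}{(y-\zeta)h}\,d\nu=\int\frac y{(y-\zeta)^2}\,d\nu=:X .$$
Both integrals converge at $\zeta$ because $p\ge2$.

Finally, $|h|^py^{d/2}/(y-\zeta)$ is locally absolutely continuous and vanishes at 0 and at infinity. Integrating its derivative yields
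$$0=\int\Big\{\frac{pyh'}{(y-\zeta)h}+\frac d{2(y-\zeta)}-\frac y{(y-\zeta)^2}\Big\}d\nu=(p-1)X-\frac d{2\zeta}.$$
The substitution $y=t^2$ gives (3.3). ∎

For the rest of this section fix a Schwartz function $\psi\ge0$ of type 1 with $\psi(0)>0$.

**LEMMA 3.2.** (Decay) *We have $|f(t)|\le C(1+|t|)^{-\beta}$, and hence $|K(t)|\le C(1+|t|)^{\kappa-d}$.*

PROOF. For $0<\varepsilon<1$ let $w(t)=\{(1+|t|)/(1+\varepsilon|t|)\}^\beta$. Then $w(t)\le(1+|s|)^\beta w(t+s)$. The maximum $U$ of $w|f|$ is attained at some $t_0\ge0$. It suffices to bound $U$ independently of $\varepsilon$.

The function $v(s)=f(t_0+s)/f(t_0)$ satisfies $v(0)=1$ and $|v(s)|\le(1+|s|)^\beta$. By the derivative bound following (F2), $v\ge1/2$ on $[-c,c]$, with $c\in(0,1)$ independent of $\varepsilon$. Put $c_1=2^{-p}\int_{-c}^c\psi(s)ds$, and choose $S\ge1$ such that
$$\int_{|s|>S}(1+|s|)^{\beta(p-1)+1}\psi(s)ds\le c_1/2 .$$
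If $t_0\le S+1$, then $U\le C$. Assume that $t_0>S+1$.

Suppose that $f$ has a zero $\tau$ with $|\tau-t_0|\le S$. Restricting (3.3) to $|t-t_0|\le c$ gives $t_0^{d+1}|f(t_0)|^p\le C$, so $U\le C$.

Otherwise $v>0$ on $[-S,S]$. Apply (3.2) to $\psi(\cdot-t_0)$:
$$\frac{\psi(-t_0)}{K(t_0)t_0^{d-1}}=\int|v(s)|^{p-2}v(s)\psi(s)\,|1+s/t_0|^{d-1}ds\ge c_1/2 .$$
Thus $|f(t_0)|^{p-1}\le C\psi(-t_0)$. Since $\psi$ decreases rapidly, again $U\le C$. ∎

To show that this rate is exact, we identify the possible shapes of $f$ far from the origin.

**LEMMA 3.3.** (Rigidity) *Let $v$ be bounded on $\mathbb R$ and of type 1, and put $\tilde v=|v|^{p-2}v$. If $\int\tilde vF\,ds=0$ for every Schwartz function $F$ of type 1, then $v(s)=A'\cos(s-s')$ for some $A'\ge0$ and real $s'$.*

PROOF. Write $D_\pm F(s)=F(s)+F(s\pm\pi)$. Then $(D_+v)(D_+\tilde v)\ge0$, with equality only where $D_+v=0$. The function $D_+\tilde v$ also annihilates the Schwartz functions of type 1.

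Choose a real even Schwartz function $\eta$ whose Fourier transform is 1 on $[-2,2]$ and 0 outside $[-3,3]$. For $H>3$ put
$$\eta_H(s)=2H^{-1}\eta(s/H)\cos s,\qquad\psi_H(s)=\psi(s/H).$$
The transform of $\eta_H$ equals 1 within distance $2/H$ of $\pm1$. Since $\cos(s\pm\pi)=-\cos s$, we have $\int|D_\pm\eta_H|ds\le C/H$.

Let $v_1=(D_+v)*\eta_H=v*D_+\eta_H$ and $W=\psi_Hv_1$. Then $\sup|v_1|\le C/H$ and $\int|W|ds\le C$. The spectrum of $D_+v-v_1$ lies in $[-1+2/H,1-2/H]$, and that of $W$ lies in $[-1-1/H,1+1/H]$. Hence $\psi_H(D_+v-v_1)$ and $W-W*\eta_H$ are Schwartz functions of type 1. It follows that
$$\int(D_+\tilde v)(D_+v)\psi_H\,ds=\int(D_+\tilde v)(W*\eta_H)\,ds=\int\tilde v\,(W*D_-\eta_H)\,ds=O(1/H).$$
Letting $H\to\infty$ and using Fatou's lemma, we get $D_+v=0$. So $v$ is $2\pi$-periodic with only odd frequencies, and by (F2) only $\pm1$ can occur. ∎

Put $I_r=\int_0^\pi\sin^rs\,ds$ and
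$$A=\Big\{\frac{dN}{(p-1)I_{p-2}}\Big\}^{1/p},\qquad \ell=\frac{2A^{p-1}I_{p-1}}{\pi N},\qquad Q(H)=\int_{|t|\le H}|K|\,d\mu .$$

**LEMMA 3.4.** (Integrability of the kernel) *If $\kappa<0$, then $\|K\|_1<\infty$. As $H\to\infty$, we have $Q(H)\sim\ell\log H$ if $\kappa=0$, and $Q(H)\sim\ell H^\kappa/\kappa$ if $\kappa>0$.*

PROOF. The first assertion follows from Lemma 3.2. For $t\ge1$ let $v_t(s)=t^\beta f(t+s)$. The same lemma gives
$$|v_t(s)|\le C\{t/(1+|t+s|)\}^\beta\le C(1+|s|)^\beta ,$$
and so also $|v_t'(s)|\le C(1+|s|)^\beta$. Every sequence $t\to\infty$ therefore has a subsequence along which $v_t$ converges, locally uniformly and as tempered distributions, to a bounded function $v$ of type 1.

For a Schwartz function $F$ of type 1, (3.2) applied to $F(\cdot-t)$ gives
$$\int|v_t|^{p-2}v_tF\,|1+s/t|^{d-1}ds=Nt^{1-\kappa}F(-t)\to0 .$$
By dominated convergence and Lemma 3.3, $v(s)=A'\cos(s-s')$.

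Suppose that along the subsequence $f$ has zeros $\tau$ such that $\tau-t$ converges. Then
$$(\tau+s)^{d+1}|f(\tau+s)|^p\to A'^p|\sin s|^p .$$
For $s>-\tau$ the left side is at most $C\min(1,s^2)$. Dominated convergence in (3.3), together with $\sum_j(s+j\pi)^{-2}=\sin^{-2}s$, gives $A'^pI_{p-2}=dN/(p-1)$. Thus $A'=A$.

If $A'>0$, then $v$ changes sign, and such zeros exist. Hence $A'\in\{0,A\}$ for every limit $v$. The value $A$ occurs, as we see by letting $t$ run through the zeros of $f$.

The bounded continuous function $t\mapsto\int_0^\pi|v_t|^{p-1}ds$ thus has $A^{p-1}I_{p-1}$ as a limit point at infinity, and no other except possibly 0. By the intermediate value theorem it converges to $A^{p-1}I_{p-1}$. Equivalently,
$$2\int_t^{t+\pi}|K|\,d\mu\sim\pi\ell\,t^{\kappa-1}.$$
Summing over consecutive intervals proves the lemma. ∎

There are two cases with $\kappa=0$. If $d=1$ and $p=2$, the kernel $\sin t/(\pi t)$ reproduces $\mathcal E$. The Cauchy–Schwarz inequality then gives $f(t)=\sin t/t$ and $N=\pi$, so that
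$$Q(H)=4\pi^{-2}\log H+O(1).\tag{3.5}$$
If $d=2$ and $p=3$, then $A^3=N/2$ and
$$\ell=(4N)^{-1/3}.\tag{3.6}$$

## 4. Efficiency

Put $b=\sqrt{x(1-x)}$ if $d=1$, and $b=1/4$ if $d=2$. Define
$$k_n=\frac{\log n}{p\log\rho},\qquad r_n=\sigma\Big(\frac{k_n^d}{nbN}\Big)^{1/p},\qquad N_\lambda=\int(|f|-\lambda)_+^p\,d\mu .$$
Note that $N_\lambda>0$ for $0\le\lambda<1$. Let $u(\theta)=\sin^2(\theta/2)$, and write $x=u(\theta_0)$ with $0\le\theta_0\le\pi$. The function $\phi(t)=\{\sin(t/2)/(t/2)\}^2$ is of type 1 and satisfies $\sum_j\phi(t+2\pi j)=1$.

The next proof uses Levitan's periodization, a standard way of passing from entire functions to polynomials (see Ganzburg and Tikhonov (2017)).

**LEMMA 4.1.** (Lower bound) *Assume* (1.1). *Every linear estimator satisfies $\liminf R_n(a_n)/r_n\ge1$. If $\limsup|a_n|_1\le L$, then*
$$\liminf_{n\to\infty}R_n(a_n)/r_n\ge(1-\lambda L)(N/N_\lambda)^{1/p}\qquad(0<\lambda<1).\tag{4.1}$$

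PROOF. Fix $0\le\lambda<1$ and put $\Psi(z)=(|z|-\lambda)_+^p$. For integers $k\ge1$ let
$$T_k(\theta)=\sum_jf(k(\theta+2\pi j))\,\phi(\theta+2\pi j).$$
The Fourier transform of the integrable function $f(k\,\cdot)\phi$ is continuous and vanishes outside $(-k-1,k+1)$. So $T_k$ is an even trigonometric polynomial of degree at most $k$.

We have $T_k(0)=1$ and $|T_k|\le C$. By Lemma 3.2, $T_k=O(k^{-\beta})$ uniformly at any fixed positive distance from $2\pi\mathbb Z$. Convexity of $\Psi$, followed by dominated convergence, gives
$$\int_{-\pi}^\pi\Psi(T_k(\theta))|u'(\theta_0+\theta)|d\theta\le\int_{\mathbb R}\Psi(f(k\theta))|u'(\theta_0+\theta)|d\theta\sim d\,b\,k^{-d}N_\lambda .$$

Define a polynomial $P_k$ of degree at most $k$ by
$$\begin{aligned}P_k(u(\theta))&=T_k(\theta-\theta_0)+T_k(\theta+\theta_0)&&(d=1),\\ P_k(u(\theta_0+\theta))&=T_k(\theta)&&(d=2).\end{aligned}$$
For $d=1$ the second summand is $O(k^{-2/p})$ on $[0,\pi]$, and is negligible by Minkowski's inequality. For $d=2$ the interval $[-\pi,\pi]$ covers $J$ twice. In both cases $|P_k|\le C$ on $J$, $P_k(x)\to1$, and
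$$\int_J\Psi(P_k)\,dy\le(1+o(1))\,b\,k^{-d}N_\lambda .$$
Take $k=[(1-\varepsilon)k_n]$ with $0<\varepsilon<1$. The total variation of $P_k$ on $J$ is $O(k)$, so
$$\sum_i\Psi(P_k(x_i))\le(1+o(1))\,nb\,k^{-d}N_\lambda .\tag{4.2}$$

Pass to a subsequence on which $R_n(a_n)/r_n$ tends to its lower limit $z$. We may assume $z<\infty$. By (B2) and (2.1),
$$\Big|\sum a_{ni}P_k(x_i)-P_k(x)\Big|\le C\rho^kR_n(a_n)\to0 .$$
Lemma 2.1(a) gives $|a_n|_\alpha=O(r_n)$. Form $a_n'$ by replacing with zero the weights larger than $r_n/\log n$ in absolute value. Their absolute sum is at most $|a_n|_\alpha^\alpha(r_n/\log n)^{1-\alpha}=o(1)$. Also $\sigma|a_n'|_\alpha\le R_n(a_n)+o(r_n)$ by Lemma 2.1.

Since $|P_k|\le\lambda+(|P_k|-\lambda)_+$, Hölder's inequality yields
$$1+o(1)=\sum a_{ni}'P_k(x_i)\le\lambda|a_n|_1+|a_n'|_\alpha\Big\{\sum\Psi(P_k(x_i))\Big\}^{1/p}.$$
By (4.2), the last term has upper limit at most $z(1-\varepsilon)^{-d/p}(N_\lambda/N)^{1/p}$. Letting $\varepsilon\to0$ gives (4.1). The choice $\lambda=0$ gives the first assertion. ∎

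For $1<H<\infty$ let $K_H(t)=K(t)\phi(t/H)$. When $\kappa<0$ we also allow $H=\infty$, with $K_\infty=K$. By Lemma 3.2, $K_H\in L^1(\mu)$, and for finite $H$
$$\|K_H\|_1\le Q(H)+C\int_H^\infty t^{\kappa-1}(H/t)^2dt\le Q(H)+C_1H^\kappa .\tag{4.3}$$

**LEMMA 4.2.** (Construction) *Assume* (1.1). *Choose an allowed $H$ for $d=1$ and one for $d=2$. There is a single delta sequence satisfying Condition A whose estimator has, at each $x\in J$,*
$$\limsup|a_n|_1\le\|K_H\|_1,\qquad \limsup R_n(a_n)/r_n\le(1-1/H)^{-d/p}.$$

PROOF. Put $j=\lceil\log m/(pq\log\rho)\rceil$ and $k=(j+4)/(1-1/H)$. Let
$$\omega(\theta)=\Big(\frac{\sin\theta}\theta\Big)^2\Big(\frac{\sin(\theta_0+\theta)}{\sin\theta_0}\Big)^2\quad(d=1),\qquad \omega(\theta)=\Big(\frac{\sin\theta}\theta\Big)^4\quad(d=2).$$
Then $\omega$ is of type 4 and $\omega(0)=1$. The function
$$\Omega(\theta)=\omega(\theta)|\theta|^{d-1}/|u'(\theta_0+\theta)|$$
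extends continuously to $\mathbb R$, is $O((1+|\theta|)^{-2})$, and has $\Omega(0)=1/(db)$. Define
$$\delta_m(x,y)=k^d\sum_{\theta:\,u(\theta_0+\theta)=y}K_H(k\theta)\,\Omega(\theta)\qquad(0<y<1),\tag{4.4}$$
with value 0 at $y=0,1$. To make $\delta_m$ bounded on $J\times J$, replace $\delta_m(x,\cdot)$ by the constant 1 when $0<\min(x,1-x)<1/m$. For fixed $x$ this affects only finitely many $m$, which we disregard.

For bounded measurable $G$, a change of variables gives
$$\int_J\delta_m(x,y)G(y)dy=\int K_H(t)\,\omega(t/k)\,G(u(\theta_0+t/k))\,d\mu(t).\tag{4.5}$$
With absolute values inside both integrals, the left side is at most the right. Dominated convergence now gives (i)–(iii) of Condition A, together with $\limsup\int_J|\delta_m|dy\le\|K_H\|_1$. Condition (iv) holds because $|\delta_m(x,y)|\le Ck^d$.

We next bound the bias. If $G$ is a polynomial of degree at most $j$, then
$$\phi(t/H)\,\omega(t/k)\,G(u(\theta_0+t/k))$$
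is of type $1/H+(j+4)/k=1$ and belongs to $\mathcal E$. By (3.2), the integral (4.5) equals $G(x)$. The derivatives of functions in $\mathcal G$ are uniformly bounded on $J$. So for $m=m(n)$, (B1) gives
$$B(a_n)\le C\rho^{-j}+C/n=O(n^{-1/p})=o(r_n).$$

It remains to bound the noise. Let $\Gamma=(-\theta_0,\pi-\theta_0)$ if $d=1$, and $\Gamma=(-\pi,\pi)$ if $d=2$. Exactly $d$ terms of (4.4) have $\theta\in\Gamma$, and they are equal. Their sum $\delta^0$ satisfies
$$\begin{aligned}\int_J|\delta^0|^\alpha dy&=k^{d(\alpha-1)}\int_{k\Gamma}|K_H(t)|^\alpha\{d\cdot\Omega(t/k)\}^{\alpha-1}\omega(t/k)\,d\mu(t)\\&\le(1+o(1))(k^d/b)^{\alpha-1}\|K\|_\alpha^\alpha .\end{aligned}$$
The remaining values of $\theta$ are bounded away from 0, with at most two in each period. By Lemma 3.2 their total contribution is $O(k^\kappa)=o(k^{d/p})$, uniformly in $y$. Hölder's inequality on each design interval therefore gives
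$$|a_n|_\alpha\le n^{-1/p}\Big(\int_J|\delta_{m(n)}|^\alpha dy\Big)^{1/\alpha}\le(1+o(1))\Big(\frac{k^d}{nbN}\Big)^{1/p}.$$
Here $k\sim k_n/(1-1/H)$, and $|a_n|_\infty\le Ck^d/n=o(r_n)$. The result follows from Lemma 2.1(b) and (2.1). ∎

Let $\Delta_*(L)$ be the infimum of
$$\liminf_{n\to\infty}R_n(a_n)/R_n^*-1$$
over all linear estimators with $\limsup|a_n|_1\le L$. Let $\Delta^*(L)$ be the infimum of the corresponding upper limit over delta estimators with the same constraint. Clearly $0\le\Delta_*(L)\le\Delta^*(L)$.

**THEOREM 4.1.** (Cost of a bounded Lebesgue constant) *Assume* (1.1) *and fix $x\in J$. Then $R_n^*\sim r_n$. Moreover, both $\Delta=\Delta_*$ and $\Delta=\Delta^*$ satisfy the following as $L\to\infty$.*

(a) *If $0<x<1$ and $\alpha<2$, or if $x\in\{0,1\}$ and $\alpha<3/2$, then $\|K\|_1<\infty$ and $\Delta(L)=0$ for $L\ge\|K\|_1$.*

(b) *If $0<x<1$ and $\alpha=2$, then $\Delta(L)\asymp\exp(-\pi^2L/4)$.*

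(c) *If $x\in\{0,1\}$ and $\alpha=3/2$, then $\log\Delta(L)\sim-c_*L$. Here $c_*=(4N)^{1/3}$, with $N$ given by* (3.1) *for $p=3$, $d=2$.*

(d) *If $x\in\{0,1\}$ and $3/2<\alpha\le2$, then $\Delta(L)\asymp L^{-\alpha/(2\alpha-3)}$.*

PROOF. Lemma 4.1, and Lemma 4.2 with $H$ arbitrarily large, give $R_n^*\sim r_n$. Lemma 4.2 with $H=\infty$ gives (a).

Now let $\kappa\ge0$. By (4.3) and Lemma 4.2, for $H\ge2$,
$$\Delta^*(L)\le C/H\qquad\text{if }Q(H)+C_1H^\kappa\le L .\tag{4.6}$$

For the lower bound we use Taylor's inequality
$$(z-\lambda)_+^p\le z^p-p\lambda z^{p-1}+\tfrac12p(p-1)\lambda^2z^{p-2}\qquad(z,\lambda\ge0).$$
Apply it with $z=|f(t)|$ for $|t|\le H$, and use $(z-\lambda)_+^p\le z^p$ elsewhere. Lemma 3.2 gives $\int_{|t|\le H}|f|^{p-2}d\mu\le CH^{2\kappa+1}$. Hence
$$N_\lambda/N\le1-p\lambda\Lambda,\qquad\text{where }\Lambda=Q(H)-C_2\lambda H^{2\kappa+1}.$$
For $0<\lambda<1$, concavity gives $0<(N_\lambda/N)^{1/p}\le1-\lambda\Lambda$. If $\Lambda\ge L$, then (4.1) implies
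$$\Delta_*(L)\ge\frac{1-\lambda L}{1-\lambda\Lambda}-1\ge\lambda(\Lambda-L).$$
When $Q(H)>L$, take $\lambda=\{Q(H)-L\}/(2C_2H^{2\kappa+1})$. By Lemma 3.4 this is less than 1 for large $H$. We obtain, for such $H$,
$$\Delta_*(L)\ge\frac{\{Q(H)-L\}^2}{4C_2H^{2\kappa+1}}\qquad\text{if }Q(H)>L .\tag{4.7}$$

If $\kappa=0$, choose $H$ with $Q(H)=L-C_1$ in (4.6), and with $Q(H)=L+1$ in (4.7). Then (3.5) gives (b), while Lemma 3.4 and (3.6) give (c).

If $\kappa>0$, take $H=cL^{1/\kappa}$ with small $c$ in (4.6), and choose $H$ with $Q(H)=2L$ in (4.7). Since $Q(H)\asymp H^\kappa$, both bounds are of order $L^{-1/\kappa}$. For $d=2$ we have $1/\kappa=\alpha/(2\alpha-3)$, which gives (d). ∎

**THEOREM 4.2.** (Consistency together with efficiency) *Assume* (1.1) *and fix $x\in J$. The following are equivalent.*

(a) *Either $0<x<1$ and $\alpha<2$, or $x\in\{0,1\}$ and $\alpha<3/2$.*

(b) *Some delta estimator is efficient at $x$.*

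(c) *Some linear estimator is efficient at $x$ and converges in probability to $g(x)$ for every continuous $g$.*

*For given $\alpha$ and $\rho$, one delta sequence serves in* (b) *for all $x$ satisfying* (a).

PROOF. Lemma 4.2, with $H=\infty$ wherever this is allowed, shows that (a) implies (b) and proves the last assertion. Isogai's consistency theorem shows that (b) implies (c).

Assume (c). Subtracting the case $g=0$, we see that $\sum a_{ni}g(x_i)\to g(x)$ for every $g\in C(J)$. These functionals have norms $|a_n|_1$, which are bounded by the Banach–Steinhaus theorem. Hence $\Delta_*(L)=0$ for all large $L$. By Theorem 4.1 this forces (a). ∎

*Remark.* When (a) fails, every efficient linear estimator has unbounded Lebesgue constants. By the Banach–Steinhaus theorem, its expectation at $x$ is then unbounded in $n$ for a residual set of $g\in C(J)$. So no weakening of Condition A can give efficiency while keeping Isogai's conclusion.

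## 5. Examples

(1) Finite variance at an interior point: Here $K(t)=\sin t/(\pi t)$, and the linear minimax mean square error is
$$(R_n^*)^2\sim\frac{\sigma^2\log n}{2\pi n\sqrt{x(1-x)}\,\log\rho}.$$
No delta estimator attains it. The Lebesgue constant needed to bring the risk within a factor $1+\varepsilon$ of $R_n^*$ is $4\pi^{-2}\log(1/\varepsilon)+O(1)$. The flat-top kernels $K_H$ achieve this.

(2) Finite variance at an endpoint: Here $f(t)=2J_1(t)/t$, where $J_1$ is the Bessel function. This is the normalized Fourier transform of the unit disc, and $N=4$. Thus
$$(R_n^*)^2\sim\frac{\sigma^2\log^2n}{4n\log^2\rho}.$$
The same factor $1+\varepsilon$ now requires a Lebesgue constant of order $\varepsilon^{-1/2}$.

(3) Student errors: The $t$ distribution with $\alpha\in(1,2)$ degrees of freedom satisfies (1.1). For $\alpha=5/4$, the sequence (4.4) with $H=\infty$ is efficient at every $x\in J$, and strongly consistent at each continuity point of each bounded $g$. For $\alpha=7/4$, the same choice is efficient at every interior point. At the endpoints the least relative excess risk is then of order $L^{-7/2}$.
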